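# Perturbation Rank and the Calmness Modulus of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks what rank a perturbation of the constraint matrix must have in order to produce the calmness modulus of the optimal set mapping of a linear program. The space of variables $\mathbb R^n$, $n\ge2$, carries an arbitrary norm, matrices are measured by the largest dual norm of a row, and the objective and the right-hand side are perturbed freely. For every norm, rank one guarantees no positive fraction of the modulus, whereas rank two always yields at least $3/4$ of it. The constant $3/4$ is optimal over all norms and dimensions, and the worst relative loss at rank $r$ is of order $r^{-2}$. For every smooth norm we determine the least rank that gives the exact modulus of all programs. For the $\ell_q$ norm, $1\le q\le\infty$, this rank is $\min\{q,n\}$ if $q$ is an even integer, and $n$ otherwise. Among all norms in dimension $n\ge3$, it equals two precisely for those induced by an inner product.

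**Keywords** Calmness · Linear programming · Low-rank perturbations · Projection constants

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 46B20

## 1 Introduction

The calmness modulus of a linear program tells how fast its solutions can move when the data change. It does not tell what the worst changes look like. The present paper studies their rank.

We deal with the problem

$$P(c,A,b):\qquad \text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},\tag{1}$$

where $x\in\mathbb R^n$, $n\ge2$, the prime denotes transposition, and $A$ is the matrix with rows $a_t'$. Its optimal set is denoted by $\mathcal S(p)$, where $p=(c,A,b)$. Given a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, we measure the data as in [3, 4]:

$$\|A\|:=\max_{t}\|a_t\|_*,\qquad \|p\|:=\max\{\|c\|_*,\|A\|,\|b\|_\infty\}.$$

The *calmness modulus* of $\mathcal S$ at a point $(\bar p,\bar x)$ of its graph, with $\bar p=(\bar c,\bar A,\bar b)$, is

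$$\operatorname{clm}\mathcal S(\bar p,\bar x)=\limsup_{(p,x)\to(\bar p,\bar x),\ x\in\mathcal S(p)}\frac{\operatorname{dist}(x,\mathcal S(\bar p))}{\|p-\bar p\|},\tag{2}$$

where $0/0:=0$. We define the *rank-$r$ calmness modulus* $\operatorname{clm}_r\mathcal S(\bar p,\bar x)$ by adding to (2) the restriction $\operatorname{rank}(A-\bar A)\le r$. Omitting the arguments, we have

$$\operatorname{clm}_0\mathcal S\le\operatorname{clm}_1\mathcal S\le\dots\le\operatorname{clm}_n\mathcal S=\operatorname{clm}\mathcal S.$$

The ends of this chain correspond to the two usual settings, canonical perturbations and full perturbations.

**Assumptions** We call $(\bar p,\bar x)$ a *standard pair* if $\mathcal S(\bar p)=\{\bar x\}$ and the Slater condition holds, i.e., some point satisfies all the nominal constraints strictly. These are the hypotheses of [4]. Our lower estimates of $\operatorname{clm}_r\mathcal S$ need neither of them, while all the programs which show that these estimates are sharp satisfy both.

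The question comes from the work of Cánovas, Henrion, Parra and Toledo [4] on the critical objective size. For standard pairs, they bound $\operatorname{clm}\mathcal S$ from below by moving all rows of $\bar A$ along one common direction. They show that this bound meets the upper bound of [3] when $\bar c$ is small enough. For a particular planar problem with a larger objective, they improve their estimate by moving one row in a second direction [4, Example 6.2]. It is then natural to ask how many directions are needed, and how much is lost by using fewer.

In several neighboring problems one direction is enough. This is so for the distance to the systems for which a given point is feasible, which underlies the known moduli of the feasible set mapping [2, 5]. Rank-one perturbations also determine the radius of metric regularity in finite dimensions [8] and, block by block, the structured distance to ill-posedness [14, 15]. The optimal set mapping behaves differently:

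- For every norm, $\operatorname{clm}_1\mathcal S/\operatorname{clm}\mathcal S$ can be arbitrarily small (Theorem 5.1).
- For every norm and every program, $\operatorname{clm}_2\mathcal S\ge\frac34\operatorname{clm}\mathcal S$. The constant is optimal for the maximum norm of $\mathbb R^5$ (Theorems 3.1 and 5.2).
- Over all norms and dimensions, the worst relative loss at rank $r\ge1$ lies between $1/(2r^2)$ and $11/r^2$ (Theorems 3.1 and 5.3).
- For a smooth norm, the least rank that is exact for all programs is the largest number of linearly independent gradients of the norm on a plane through the origin. For other norms this number is a lower bound (Theorem 6.1). This characterizes inner product norms for $n\ge3$ and settles all $\ell_q$ norms (Corollaries 6.1 and 6.2).

Optimality involves the action of $A$ both on the solution and on the multiplier. So we need matrices of small rank and small norm with prescribed right and left actions. For the spectral and Frobenius norms, matrices of least norm with such prescribed actions go back to Kahan, Parlett and Jiang [12], and in the Euclidean case of our problem an orthogonal projection suffices (Remark 3.1). For other norms we combine a degree argument with known results on two-dimensional normed spaces.

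The paper is organized as follows. Section 2 collects notation and the results that we quote. Section 3 proves the lower estimates of $\operatorname{clm}_r\mathcal S$. Section 4 builds a family of test problems, from which Section 5 derives the sharpness statements. Section 6 studies the least exact rank, and Section 7 contains conclusions and open problems.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_*$ for the closed unit ball of $\|\cdot\|_*$, and $\operatorname{conv}$ for the convex hull. A *plane* is a two-dimensional linear subspace. If $\|\cdot\|$ is differentiable at $v\ne0$, its gradient $J(v)$ is the only $u\in B_*$ with $u'v=\|v\|$. The norm is *smooth* if it is differentiable at every $v\neq0$, and then $J$ is continuous.

The next statement summarizes what [3, 4] give about the moduli $\operatorname{clm}_r\mathcal S$.

**Theorem 2.1** *Let $(\bar p,\bar x)$ be a standard pair.*

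*(i) One has $0<\operatorname{clm}_0\mathcal S\le\operatorname{clm}\mathcal S\le(\|\bar x\|+1)\operatorname{clm}_0\mathcal S<\infty$.*

*(ii) If $\bar c$ is multiplied by a sufficiently small positive number, or if the active rows of $\bar A$ are linearly independent, then $\operatorname{clm}_1\mathcal S=\operatorname{clm}\mathcal S$.*

For (i), see [3, Theorem 4.2] and [4, Section 3]. Part (ii) is implicit in [4]. The perturbations used in the proof of [4, Theorem 4.1] have rank at most one, and the resulting lower bound is exact in the stated cases by [4, Corollary 4.1 and Remark 4.1].

We also need two results on linear projections, which are measured in the operator norm induced by $\|\cdot\|$. The first was conjectured by Grünbaum [10] and proved by Chalmers and Lewicki [6]; see [7] for a short proof.

**Theorem 2.2** [6, 7] *Every plane in a finite-dimensional real normed space is the range of a projection of norm at most $4/3$.*

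**Theorem 2.3** (Kakutani [13]) *If $n\ge3$ and every plane in $(\mathbb R^n,\|\cdot\|)$ is the range of a projection of norm one, then $\|\cdot\|$ is induced by an inner product.*

Finally, we attach an integer to the norm:

$$\nu(\|\cdot\|):=\max_{E\text{ a plane}}\ \dim\operatorname{span}\{J(v)\mid v\in E\setminus\{0\},\ \|\cdot\|\text{ is differentiable at }v\}.$$

Here differentiability refers to the norm as a function on $\mathbb R^n$. The points of differentiability are dense, so their gradients span $\mathbb R^n$. Since any two vectors lie in a plane, $2\le\nu(\|\cdot\|)\le n$.

## 3 Low-Rank Replacement of a Perturbation

In this section we show that any perturbation can be exchanged for one of low rank and comparable size that keeps a given point optimal.

**Lemma 3.1** *Let $K\ge1$. Suppose that for all $\Delta\in\mathbb R^{m\times n}$, $x\in\mathbb R^n$ and $\lambda\in\mathbb R^m$ there is a matrix $M$ with*

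$$Mx=\Delta x,\qquad M'\lambda=\Delta'\lambda,\qquad\operatorname{rank}M\le r,\qquad\|M\|\le K\|\Delta\|.\tag{3}$$

*Then $\operatorname{clm}\mathcal S\le K\operatorname{clm}_r\mathcal S$ at every point of the graph of $\mathcal S$.*

*Proof* Let $x\in\mathcal S(p)$, with $p=(c,A,b)$, and let $\lambda$ be a Karush–Kuhn–Tucker (KKT) multiplier. Take $M$ as in (3) for $\Delta=A-\bar A$, and put $\tilde p=(c,\bar A+M,b)$. The KKT conditions involve $A$ only through $Ax$ and $A'\lambda$, so $x\in\mathcal S(\tilde p)$. Since $\|\tilde p-\bar p\|\le K\|p-\bar p\|$, the claim follows from (2). □

It is comparatively easy to match $\Delta$ on a given plane through $x$. The next lemma says that some choice of the plane also gives the second equation in (3). For $x\ne0$, set

$$\Sigma:=\{z\in\mathbb R^n\mid z'x=0,\ |z|=1\},\qquad E_z:=\operatorname{span}\{x,z\}.$$

A mapping on $\Sigma$ is called *even* if it takes the same value at $z$ and $-z$.

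**Lemma 3.2** *Let $\mathcal N:\Sigma\rightrightarrows\mathbb R^{m\times n}$ be even, with compact graph and nonempty convex values. Suppose that every $M\in\mathcal N(z)$ agrees with $\Delta$ on $E_z$. Then, for each $\lambda\in\mathbb R^m$, there are $z\in\Sigma$ and $M\in\mathcal N(z)$ with $M'\lambda=\Delta'\lambda$.*

*Proof* If $n=2$, then $\mathcal N(z)=\{\Delta\}$. Let $n\ge3$, so that $\Sigma$ is a sphere of dimension at least one. The set

$$G(z):=\{(M-\Delta)'\lambda\mid M\in\mathcal N(z)\}$$

is nonempty, compact and convex, and its elements are orthogonal to $x$ and $z$. Suppose that $0\notin G(z)$ for all $z$. For $y$ orthogonal to $x$, the set

$$O_y:=\{z\in\Sigma\mid y'g>0\text{ for all }g\in G(z)\}$$

is symmetric, and it is open because $G$ has compact graph. By separation, these sets cover $\Sigma$. Take a finite subcover $O_{y_1},\dots,O_{y_l}$ and a subordinate partition of unity $\varphi_1,\dots,\varphi_l$, and define

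$$y(z):=\sum_{j}\big(\varphi_j(z)+\varphi_j(-z)\big)y_j.$$

For $g\in G(z)$ we have $y(z)'g>0$ and $z'g=0$. Hence $y(z)$ is not a multiple of $z$. Normalizing the segment from $z$ to $y(z)$, we see that the even map $z\mapsto y(z)/|y(z)|$ of $\Sigma$ into itself is homotopic to the identity. So it has degree one.

However, an even self-map of a sphere has even degree [11, Section 2.2]. Indeed, after approximation by a smooth even map, the preimages of a regular value come in antipodal pairs. This is a contradiction. □

**Theorem 3.1** *For any norm on $\mathbb R^n$, the following statements hold at every point of the graph of $\mathcal S$:*

*(i) $\operatorname{clm}_2\mathcal S\ge\frac34\operatorname{clm}\mathcal S$.*

*(ii) $\operatorname{clm}_r\mathcal S\ge(1-11/r^2)\operatorname{clm}\mathcal S$ for $r\ge4$.*

*(iii) If the norm is smooth and $r\ge\nu(\|\cdot\|)$, then $\operatorname{clm}_r\mathcal S=\operatorname{clm}\mathcal S$.*

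*Proof* We verify (3) in each case. We may assume $\|\Delta\|=1$ and $\|x\|=1$, since $x=0$ can be replaced with any unit vector.

(i) Let $\mathcal N(z)$ consist of the matrices $\Delta Q$, where $Q$ is a projection onto $E_z$ of norm at most $4/3$. This set is convex, and it is nonempty by Theorem 2.2. The mapping $\mathcal N$ is even and has compact graph. Each $\Delta Q$ agrees with $\Delta$ on $E_z$, has rank at most two, and has norm at most $4/3$. Lemma 3.2 gives (3) with $r=2$ and $K=4/3$.

For (ii) and (iii) we construct an even mapping $H:\Sigma\rightrightarrows KB_*$, with compact graph and convex values, such that

$$\dim\operatorname{span}H(z)\le r,\quad\text{and each }u\in B_*\text{ agrees on }E_z\text{ with an element of }H(z).\tag{4}$$

Then (3) follows from Lemma 3.2, applied to the set $\mathcal N(z)$ of matrices that have all their rows in $H(z)$ and agree with $\Delta$ on $E_z$.

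(iii) Take $K=1$ and $H(z):=\operatorname{conv}\{J(v)\mid v\in E_z,\ \|v\|=1\}$. The graph of $H$ is compact by the continuity of $J$ and Carathéodory's theorem, and $\dim\operatorname{span}H(z)\le\nu(\|\cdot\|)$. The support functions of $H(z)$ and $B_*$ coincide on $E_z$. Hence these compact convex sets have the same restrictions to $E_z$, which proves (4).

(ii) Put $K=(1-11/r^2)^{-1}$ and assume first that the norm is smooth. Define

$$\tilde z:=\frac{z-(J(x)'z)x}{\operatorname{dist}(z,\mathbb Rx)},\qquad C_z:=\{(u'x,u'\tilde z)\mid u\in B_*\}\subset\mathbb R^2.$$

The map $z\mapsto\tilde z$ is odd and continuous, with $J(x)'\tilde z=0$ and $\operatorname{dist}(\tilde z,\mathbb Rx)=1$. Thus $C_z$ contains $(\pm1,0)$ and, by the Hahn–Banach theorem, $(0,\pm1)$. Choose $s$ with $\|\tilde z+sx\|=1$. Applying $J(x)$ gives $|s|\le1$, so $\|\tilde z\|\le2$. Therefore $C_z$ lies between the centered discs of radii $1/\sqrt2$ and $\sqrt5$.

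We approximate $C_z$ by the nearest-point construction of Dudley [9] and Bronshtein and Ivanov [1]. For $j$ modulo $2r$, let

$$\omega_j:=3\big(\cos(j\pi/r),\sin(j\pi/r)\big),$$

and let $\chi_j$ be the point of $C_z$ nearest to $\omega_j$. Given $\theta\in\mathbb R^2$ with $|\theta|=1$, let $\chi$ maximize $\theta'\chi$ on $C_z$. There is $s\ge3-\sqrt5>3/4$ such that $\omega:=\chi+s\theta$ satisfies $|\omega|=3$. Choose $j$ with $|\omega-\omega_j|\le3\pi/(2r)$, and put $\delta=\chi-\chi_j$. Since $(\omega_j-\chi_j)'\delta\le0$,

$$s\,\theta'\delta\le(\omega-\chi)'\delta-(\omega_j-\chi_j)'\delta=(\omega-\omega_j)'\delta-|\delta|^2\le\tfrac14|\omega-\omega_j|^2.$$

As $\theta'\chi\ge1/\sqrt2$, we obtain $\theta'\delta\le3\pi^2/(4r^2)\le11r^{-2}\,\theta'\chi$. Consequently,

$$C_z\subset K\operatorname{conv}\{\chi_1,\dots,\chi_{2r}\}.\tag{5}$$

Let $g_j(z)$ minimize $|\omega_j-(u'x,u'\tilde z)|$ over $u\in B_*$. Writing $\omega_j-\chi_j=(\alpha,\beta)\ne0$, any minimizer maximizes $u'(\alpha x+\beta\tilde z)$ on $B_*$, so it equals $J(\alpha x+\beta\tilde z)$. The minimizer is therefore unique, and hence continuous in $z$. Uniqueness also gives $g_{j+r}(z)=-g_j(z)$ and $g_j(-z)=g_{-j}(z)$. By (5), the mapping

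$$H(z):=K\operatorname{conv}\{g_1(z),\dots,g_{2r}(z)\}$$

has all the required properties.

An arbitrary norm is within a factor $1+\varepsilon$ of a smooth one, so (3) holds for it with $(1+\varepsilon)K$ in place of $K$. A cluster point of the corresponding matrices as $\varepsilon\downarrow0$ satisfies (3). □

*Remark 3.1* For the Euclidean norm no degree argument is needed. One takes $M=\Delta Q$, with $Q$ the orthogonal projection onto $\operatorname{span}\{x,\Delta'\lambda\}$. For a general norm, the proof of (i) shows that any vector and any functional are both fixed by some rank-two projection of norm at most $4/3$.

*Remark 3.2* The replacement in Lemma 3.1 does not require $x$ to be near $\bar x$. Hence Theorem 3.1 also holds for the Lipschitz upper semicontinuity modulus, which is defined by (2) without the condition $x\to\bar x$.

## 4 A Family of Test Problems

To discuss sharpness, define

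$$\gamma_r(\|\cdot\|):=\inf\frac{\operatorname{clm}_r\mathcal S(\bar p,\bar x)}{\operatorname{clm}\mathcal S(\bar p,\bar x)},$$

where the infimum runs over all standard pairs in $(\mathbb R^n,\|\cdot\|)$, with any number of constraints. This section bounds $\gamma_r(\|\cdot\|)$ by the value of a finite-dimensional problem on matrices. We begin with first-order necessary conditions.

**Lemma 4.1** *Let $(\bar p,\bar x)$ be a standard pair with $\bar A\bar x=\bar b$, and let $r\ge0$. There are $h\in\mathbb R^n$, $W\in\mathbb R^{m\times n}$, $\beta\in\mathbb R^m$, $\mu\in\mathbb R^m_+$ and $I\subset T$ such that*

$$\|h\|=\operatorname{clm}_r\mathcal S(\bar p,\bar x),\qquad\operatorname{rank}W\le r,\qquad\|W\|\le1,\qquad\|\beta\|_\infty\le1,$$

*and the following conditions hold:*

*(a) $\bar Ah\le\beta-W\bar x$, with equality in the rows of $I$.*

*(b) $\bar c+\bar A'\mu=0$, and $\mu_t=0$ for $t\notin I$.*

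*(c) $\mu'Wz\le\|z\|$ whenever $\bar c'z=0$ and $\bar a_t'z\ge0$ for all $t\in I$.*

*Proof* By Theorem 2.1(i), $\operatorname{clm}_r\mathcal S$ is positive and finite. Take $\varepsilon_l\downarrow0$, parameters $p^l=\bar p+\varepsilon_l(v^l,W^l,\beta^l)$ and solutions $\bar x+\varepsilon_lh^l\in\mathcal S(p^l)$ with

$$\|(v^l,W^l,\beta^l)\|=1,\qquad\operatorname{rank}W^l\le r,\qquad\|h^l\|\to\operatorname{clm}_r\mathcal S.$$

The associated KKT multipliers $\mu^l$ are bounded. Otherwise, normalizing them would give $0\ne\mu\ge0$ with $\bar A'\mu=0$, and so $\bar b'\mu=0$, contrary to the Slater condition. Passing to a subsequence, we may assume that all these sequences converge and that the $\mu^l$ have a common support $I$.

Dividing the perturbed constraints by $\varepsilon_l$ and letting $l\to\infty$ gives (a). The stationarity equation

$$\bar c+\bar A'\mu^l=-\varepsilon_l\big(v^l+(W^l)'\mu^l\big)$$

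gives (b). For $z$ as in (c), its left-hand side has nonnegative product with $z$. Hence $(\mu^l)'W^lz\le-(v^l)'z\le\|z\|$, and (c) follows. □

**Definition 4.1** A set of *test data* consists of:

- an integer $d\in\{1,2\}$ with $k:=n-d\ge1$;
- a vector $\hat x\in\mathbb R^n$ and linearly independent vectors $z_1,\dots,z_d\in\mathbb R^n$;
- a vector $\lambda=(\lambda_0,\dots,\lambda_k)$ with $\lambda_0=0$ and $\lambda_1,\dots,\lambda_k>0$;
- a function $\Psi(\sigma)=\min_{y\in Y}y'\sigma$ of $\sigma=(\sigma_0,\dots,\sigma_k)$, with $Y$ finite and nonempty.

We require that $y_0\ge0$ for all $y\in Y$, with $y_0=0$ if $d=2$. We also require that $\Psi(\sigma^\circ)>0$ for some $\sigma^\circ$ with $\sigma^\circ_0=0$ and $\sigma^\circ_1,\dots,\sigma^\circ_k>0$.

Let $\mathcal U_r$ be the compact set of matrices $U$ with rows $u_0',\dots,u_k'$ such that $\|U\|\le1$ and $\operatorname{rank}U\le r$. Put

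$$V_r:=\sup_{U\in\mathcal U_r}\ \Psi(U\hat x)\sum_{i:\ \lambda'Uz_i\le0}\|z_i\|.$$

Taking $U=0$ shows that $V_r\ge0$.

In the programs constructed below, a perturbation $U$ lets the solution slide along each $z_i$ by an amount proportional to $\Psi(U\hat x)$. The sliding is optimal only if $U$ tilts the constraints the right way, which is the condition $\lambda'Uz_i\le0$.

**Proposition 4.1** *Given test data, let $U^*\in\mathcal U_n$ satisfy $\Psi(U^*\hat x)>0$ and $\lambda'U^*z_i=0$ for all $i$. Then*

$$\gamma_r(\|\cdot\|)\le\frac{V_r}{\Psi(U^*\hat x)\,\big\|\sum_iz_i\big\|}.$$

*Proof* Let $f_1,\dots,f_k$ be a basis of $\{z_1,\dots,z_d\}^\perp$, and let $F$ be the matrix with rows $0,f_1',\dots,f_k'$. Choose vectors $e_1,\dots,e_d$ with $e_i'z_j=\delta_{ij}$. For a large integer $N$, put $\bar x=N\hat x$ and $\bar c=NF'\lambda$, and consider the constraints

$$\begin{array}{lll}
(\mathrm A_t)&-f_t'(x-\bar x)\le0,&t=1,\dots,k,\\[2pt]
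(\mathrm B_i)&-e_i'(x-\bar x)\le0,&i=1,\dots,d,\\[2pt]
(\mathrm C_{i,y})&(y_0+1/N)^{-1}\,(e_i/N-F'y)'(x-\bar x)\le0,\quad&i=1,\dots,d,\ y\in Y.
\end{array}$$

In this proof the constants in $O(\cdot)$ do not depend on $N$. A vector $g\in\mathbb R^n$ is determined by its coordinates $\sigma=Fg$ and $\xi_i=e_i'g/N$, and

$$g/N=\sum_i\xi_iz_i+O(\|\sigma\|_\infty/N).\tag{6}$$

*Step 1: the pair is standard for large $N$.* If $\bar x+g$ is feasible and $\bar c'g\le0$, then $(\mathrm A)$ gives $\sigma=0$, and $(\mathrm B)$ and $(\mathrm C)$ give $\xi=0$. So $\bar x$ is the unique solution. Define $g^\circ$ by $Fg^\circ=\sigma^\circ$ and $e_i'g^\circ=1$. For large $N$, all entries of $\bar Ag^\circ$ are at most $-\kappa$, where $\kappa>0$ is independent of $N$. In particular, the Slater condition holds.

*Step 2: a lower bound on $\operatorname{clm}\mathcal S$.* Define $g$ by $\sigma_t=(u_t^*)'\hat x$ for $t\ge1$ and $\xi_i=\Psi(U^*\hat x)$. Let the rows of $W$ be $u_t^*$ at $(\mathrm A_t)$, zero at $(\mathrm B_i)$, and $-y_0(y_0+1/N)^{-1}u_0^*$ at $(\mathrm C_{i,y})$. Then $\|W\|\le1$ and $\bar Ag+W\hat x\le0$, with equality in the rows $(\mathrm A_t)$.

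Since $\lambda'U^*z_i=0$ for all $i$, we can write $(U^*)'\lambda=\sum_{t\ge1}\rho_tf_t$. For $\varepsilon>0$ set

$$A^\varepsilon=\bar A+\varepsilon W,\qquad b^\varepsilon=\bar b+\varepsilon^2NWg,\qquad x^\varepsilon=\bar x+\varepsilon Ng,$$

$$c^\varepsilon=N\sum_{t\ge1}(\lambda_t+\varepsilon\rho_t)(f_t-\varepsilon u_t^*)=\bar c-\varepsilon^2N\sum_{t\ge1}\rho_tu_t^*.$$

Then $A^\varepsilon x^\varepsilon-b^\varepsilon=\varepsilon N(\bar Ag+W\hat x)$. For small $\varepsilon$, the point $x^\varepsilon$ satisfies the KKT conditions of $p^\varepsilon=(c^\varepsilon,A^\varepsilon,b^\varepsilon)$, with multiplier $N(\lambda_t+\varepsilon\rho_t)$ at $(\mathrm A_t)$ and zero elsewhere. Moreover $\|p^\varepsilon-\bar p\|\le\varepsilon$. Hence $\operatorname{clm}\mathcal S\ge N\|g\|$, and (6) gives

$$\liminf_{N\to\infty}N^{-2}\operatorname{clm}\mathcal S\ge\Psi(U^*\hat x)\Big\|\sum_iz_i\Big\|.\tag{7}$$

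*Step 3: an upper bound on $\operatorname{clm}_r\mathcal S$.* Now take $h,W,\beta,\mu,I$ from Lemma 4.1 and put $g=h/N$, so that $N^{-2}\operatorname{clm}_r\mathcal S=\|g\|/N$. For $t\ge1$, let $u_t$ be the row of $W$ at $(\mathrm A_t)$. Among the negatives of the rows of $W$ of type $(\mathrm C)$, let $u_0$ be one with the largest product with $\hat x$. These rows form a matrix $U\in\mathcal U_r$. Condition (a) yields

$$\sigma_t\ge u_t'\hat x-\frac1N\quad(t\ge1),\qquad -O(1/N)\le\xi_i\le y'\sigma+y_0u_0'\hat x+O(1/N)\quad(y\in Y).\tag{8}$$

By (a) and (b), $g$ minimizes $\lambda'F\tilde g$ over the set $\{\tilde g\mid\bar A\tilde g\le\beta/N-W\hat x\}$. This set contains $\kappa^{-1}(1+\|\hat x\|)g^\circ$, so $\lambda'\sigma$ is bounded above. Together with (8), this gives $\sigma=O(1)$.

Take a subsequence along which $\|g\|/N$ tends to its upper limit, $I$ is constant, and $U\to U^\infty\in\mathcal U_r$. There are two cases.

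Suppose first that, for some $i$, the set $I$ contains both $(\mathrm B_i)$ and some $(\mathrm C_{i,y})$. Equality in $(\mathrm B_i)$ gives $\xi_i=O(1/N)$. If $d=2$, then $y_0=0$, and equality in $(\mathrm C_{i,y})$ gives $y'\sigma=O(1/N)$. By (8), the other coordinate of $\xi$ is then $O(1/N)$ as well. For either value of $d$, (6) yields $\|g\|/N\to0\le V_r$.

Suppose now that there is no such $i$. Multiplying the equation in (b) by $z_i$ gives

$$\mu_{\mathrm B_i}=\sum_{y\in Y}\frac{\mu_{\mathrm C_{i,y}}}{Ny_0+1}.$$

One side vanishes, so all these multipliers vanish. Then (b) forces $\mu_{\mathrm A_t}=N\lambda_t>0$. Thus every $(\mathrm A_t)$ belongs to $I$, so $\sigma_t=u_t'\hat x+O(1/N)$ for $t\ge1$, and (8) becomes

$$-O(1/N)\le\xi_i\le\Psi(U\hat x)+O(1/N).$$

In particular, $\Psi(U^\infty\hat x)\ge0$. If $(\mathrm B_i)\in I$, then $\xi_i\to0$. If $(\mathrm B_i)\notin I$, then (c) applies to $z_i$, because $(\mathrm B_i)$ is the only row with a negative product with $z_i$. It gives $N\lambda'Uz_i\le\|z_i\|$, and so $\lambda'U^\infty z_i\le0$. By (6), again $\lim\|g\|/N\le V_r$.

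Thus $\limsup_NN^{-2}\operatorname{clm}_r\mathcal S\le V_r$. Combining this with (7) finishes the proof. □

## 5 Sharpness of the Estimates

In this section the test data depend on a parameter $\eta>0$. We apply Proposition 4.1 for each fixed $\eta$ and then let $\eta\downarrow0$. In all three proofs, $\sigma^\circ=(0,1,\dots,1)$ meets the requirement of Definition 4.1.

**Theorem 5.1** *For every norm on $\mathbb R^n$, $n\ge2$, one has $\gamma_1(\|\cdot\|)=0$.*

*Proof* Choose $x$, $v$ and $\zeta$ with $\|x\|=\|v\|_*=\|\zeta\|=v'\zeta=1$ and $v'x=0$. Take

$$d=1,\quad z_1=x,\quad\hat x=x+\eta\zeta,\quad\lambda_1=\dots=\lambda_k=1/k,\quad\Psi(\sigma)=\min\{\lambda'\sigma/\eta,\ \sigma_0+\lambda'\sigma\}.$$

Let $u_0^*\in B_*$ satisfy $(u_0^*)'x=1$, and let $u_t^*=v$ for $t\ge1$. Then $\lambda'U^*z_1=0$ and $\Psi(U^*\hat x)=1$. It remains to show that $V_1\to0$.

Otherwise there are $s>0$, a sequence $\eta\downarrow0$ and matrices $U\in\mathcal U_1$ such that, with $w=U'\lambda$,

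$$w'x\le0,\qquad\eta s\le w'\hat x\le\eta\,w'\zeta,\qquad u_0'\hat x+w'\hat x\ge s.$$

A cluster point $U\in\mathcal U_1$ satisfies $w'x=0$, $w'\zeta\ge s$ and $u_0'x\ge s$. So its row space contains the independent vectors $w$ and $u_0$, which is impossible. □

*Remark 5.1* The lower bound of [4, Theorem 4.1] never exceeds $\operatorname{clm}_1\mathcal S$. Hence, for every norm, it can be an arbitrarily small fraction of the modulus, although it becomes exact once the objective of the same program is scaled down enough.

**Theorem 5.2** *For the maximum norm of $\mathbb R^5$, one has $\gamma_2(\|\cdot\|_\infty)=3/4$.*

*Proof* By Theorem 3.1(i), only the inequality $\le$ is needed. Let

$$x=(1,-1,0,0,0)',\qquad\zeta_1=(1,1,0,0,0)',\qquad\zeta_2=(0,0,1,0,0)'.$$

This choice is modelled on Grünbaum's extremal example [10], the hexagonal plane spanned by $x$ and $\zeta_1+2\zeta_2$. Take $d=2$, $k=3$ and

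$$\hat x=x+\eta\zeta_1,\quad z_i=\hat x-\eta\zeta_i,\quad\lambda=(0,\tfrac12,\tfrac12,1),\quad\Psi(\sigma)=\min\Big\{\sigma_1,\ \frac{\lambda'\sigma-|\sigma_3|}{\eta}\Big\}.$$

Let $u_0^*=0$, and let $u_1^*,u_2^*,u_3^*$ be the first three coordinate vectors. Then $\lambda'U^*z_i=0$ and $\Psi(U^*\hat x)=1$. Also $\|z_i\|\to1$ and $\|z_1+z_2\|\to2$. So it suffices to prove that $\limsup_{\eta\downarrow0}V_2\le3/2$.

Suppose that this fails. Since $\Psi(U\hat x)\le\|\hat x\|\to1$, values above $3/2$ require, for small $\eta$, both indices in the sum defining $V_2$. Hence there are $s>3/4$, a sequence $\eta\downarrow0$ and matrices $U\in\mathcal U_2$ such that, with $w=U'\lambda$,

$$u_1'\hat x\ge s,\qquad\eta s+|u_3'\hat x|\le w'\hat x\le\eta\,w'\zeta_i\quad(i=1,2).$$

A cluster point $U\in\mathcal U_2$ satisfies

$$u_1'x\ge s,\qquad u_3'x=w'x=0,\qquad w'\zeta_1\ge s,\qquad w'\zeta_2\ge s.$$

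Its row space has dimension at most two and is not orthogonal to $x$. So the vectors of that space which are orthogonal to $x$ are the multiples of $w$, and $u_3=\alpha w$ for some $\alpha$. From $u_3'(\zeta_1+\zeta_2)\le1$ we get $\alpha\le1/(2s)<1$. Moreover $u_1+u_2=2(1-\alpha)w$, whence $u_2'x=-u_1'x$. As $\|\zeta_2\pm x\|_\infty=1$,

$$2\ge u_1'(\zeta_2+x)+u_2'(\zeta_2-x)=2u_1'x+2(1-\alpha)w'\zeta_2\ge4s-1.$$

This contradicts $s>3/4$. □

**Theorem 5.3** *Let $\gamma_r$ be the infimum of $\gamma_r(\|\cdot\|)$ over all $n\ge2$ and all norms on $\mathbb R^n$. Then $\gamma_1=0$, $\gamma_2=3/4$, and for every $r\ge1$*

$$1-\frac{11}{r^2}\le\gamma_r\le\cos^2\frac{\pi}{4r}\le1-\frac1{2r^2}.$$

*Proof* The values of $\gamma_1$ and $\gamma_2$ and the first inequality follow from Theorems 3.1, 5.1 and 5.2. The last inequality follows from the concavity of the sine on $[0,\pi/4]$.

For the middle one, let $k=2r$ and use the maximum norm of $\mathbb R^{k+1}$. Put $\theta_t=(t-\frac12)\pi/k$ and

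$$x=(\cos\theta_1,\dots,\cos\theta_k,0)',\qquad\zeta=(\sin\theta_1,\dots,\sin\theta_k,0)'.$$

By symmetry, $\sum_t\cos\theta_t=\sum_t\sin\theta_t\cos\theta_t=0$. Take

$$d=1,\quad z_1=x,\quad\hat x=x+\eta\zeta,\quad\lambda_t=\sin\theta_t\ \ (t\ge1),\quad\Psi(\sigma)=\sum_{t\ge1}\Big(\frac{\sin\theta_t}{\eta}+\cos\theta_t\Big)\sigma_t.$$

With $v_t:=x\cos\theta_t+\zeta\sin\theta_t$ we have, uniformly for $\|U\|\le1$,

$$\Psi(U\hat x)=\frac{\lambda'Ux}{\eta}+\sum_{t\ge1}u_t'v_t+O(\eta).\tag{9}$$

For $j\le k$, the $j$-th entry of $v_t$ is $\cos(\theta_t-\theta_j)$. So its $t$-th entry is $1$, and all the others have absolute value at most $\kappa:=\cos(\pi/k)$. Let $u_0^*=0$, and let $u_t^*$ be the $t$-th coordinate vector. Then $\lambda'U^*x=0$ and $\Psi(U^*\hat x)=k+O(\eta)$.

For $U\in\mathcal U_r$ we use a trace estimate, in the spirit of the lower bounds for approximation by positive operators of finite rank [17]. The matrix $(u_{tj})_{1\le t,j\le k}$ has rank at most $r$, and its absolute row sums are at most one. So it has at most $r$ nonzero eigenvalues, each of modulus at most one, and its trace is at most $r$. Since

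$$u_t'v_t\le u_{tt}+\kappa(1-|u_{tt}|)\le\kappa+(1-\kappa)u_{tt},$$

we obtain

$$\sum_{t\ge1}u_t'v_t\le k\kappa+(1-\kappa)r=k\cos^2\frac\pi{4r}.$$

By (9), $V_r\le\big(k\cos^2\frac{\pi}{4r}+O(\eta)\big)\|x\|$, and Proposition 4.1 gives the claim. □

## 6 Critical Perturbation Rank

We now turn from estimates to exactness.

**Definition 6.1** The *critical perturbation rank* $R(\|\cdot\|)$ of a norm is the least $r$ such that $\operatorname{clm}_r\mathcal S=\operatorname{clm}\mathcal S$ at every standard pair, that is, $\gamma_r(\|\cdot\|)=1$.

**Theorem 6.1** *Every norm on $\mathbb R^n$ satisfies $\nu(\|\cdot\|)\le R(\|\cdot\|)\le n$. If the norm is smooth, then*

$$R(\|\cdot\|)=\nu(\|\cdot\|).$$

*Proof* The bound $R\le n$ is trivial, and Theorem 3.1(iii) gives $R\le\nu$ for smooth norms. Theorem 5.1 gives $R\ge2$. So we may assume $\nu\ge3$, and we must show that $\gamma_{\nu-1}(\|\cdot\|)<1$.

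Take points $v_0,\dots,v_{\nu-1}$ of a plane whose gradients exist and are linearly independent. No two of these points are parallel, so $J(v_1)$ cannot be orthogonal to both $v_0$ and $v_2$. Multiplying a point by a nonzero scalar changes its gradient at most in sign. Hence, after relabeling and rescaling, we may assume that

$$J(v_1)'v_0>0,\qquad v_t=v_1+s_tv_0\quad(1\le t\le\nu-1),\qquad s_1=0.$$

Let $d=1$ and $k=n-1$. For $\nu\le t\le k$, put $s_t=0$ and $v_t=v_1$. Let $U^*$ have the rows $J(v_0),\dots,J(v_k)$, so that $\operatorname{rank}U^*=\nu$.

Take $\lambda_1=1$, and take $\lambda_2,\dots,\lambda_k>0$ so small that $w:=(U^*)'\lambda$ satisfies $w'v_0>0$ and $w'v_1>0$. With $L:=w'v_1/w'v_0>0$, set

$$\hat x=v_0,\qquad z_1=Lv_0-v_1,\qquad\Psi(\sigma)=\sigma_0+\sum_{t\ge1}\lambda_t(L+s_t)\sigma_t.$$

The coefficient of $\sigma_1$ is positive, so these are test data. Moreover $\lambda'U^*z_1=0$. For every $U$,

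$$\Psi(U\hat x)=\lambda'Uz_1+u_0'v_0+\sum_{t\ge1}\lambda_tu_t'v_t.$$

If $\|U\|\le1$ and $\lambda'Uz_1\le0$, it follows that

$$\Psi(U\hat x)\le\|v_0\|+\sum_{t\ge1}\lambda_t\|v_t\|=\Psi(U^*\hat x).$$

Equality forces $u_t=J(v_t)$ for all $t$, that is, $U=U^*$. The compact set $\{U\in\mathcal U_{\nu-1}\mid\lambda'Uz_1\le0\}$ does not contain $U^*$. Hence $V_{\nu-1}<\Psi(U^*\hat x)\|z_1\|$, and Proposition 4.1 applies. □

**Corollary 6.1** *Let $n\ge3$. A norm on $\mathbb R^n$ has critical perturbation rank two if and only if it is induced by an inner product.*

*Proof* An inner product norm is smooth, and $J(v)$ is proportional to a fixed linear image of $v$. So $R=\nu=2$.

Conversely, let $R=2$, so that $\nu=2$. A norm is differentiable almost everywhere. Hence, for almost every pair $(x,\zeta)$, it is differentiable at $x+s\zeta$ for all rational $s$. Let $E$ be the plane spanned by such a pair, and let $G$ be the span of the gradients at these points. Then $\dim G\le2$ and, by density,

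$$\|v\|=\max\{u'v\mid u\in G\cap B_*\}\quad\text{for all }v\in E.$$

Thus $E\cap G^\perp=\{0\}$, and $\mathbb R^n=E\oplus G^\perp$. The projection $Q$ onto $E$ along $G^\perp$ satisfies

$$\|Qy\|=\max_{u\in G\cap B_*}u'Qy=\max_{u\in G\cap B_*}u'y\le\|y\|.$$

Every plane is a limit of such planes. By compactness, every plane is therefore the range of a projection of norm one, and Theorem 2.3 applies. □

Even integer exponents are known to be exceptional in the isometric theory of Lebesgue spaces [16]. They are exceptional here too.

**Corollary 6.2** *For the $\ell_q$ norm of $\mathbb R^n$, with $1\le q\le\infty$ and $n\ge2$,*

$$R(\|\cdot\|_q)=\begin{cases}\min\{q,n\}&\text{if }q\text{ is an even integer},\\ n&\text{otherwise.}\end{cases}$$

*Proof* Let $q<\infty$ and $\phi(s):=\operatorname{sign}(s)|s|^{q-1}$. Where it exists, $J(v)$ is a positive multiple of $(\phi(v_j))_j$.

If $q$ is an even integer, the norm is smooth and $\phi(s)=s^{q-1}$. By the binomial formula, the gradients on the plane spanned by $x$ and $\zeta$ have the same span as the $q$ vectors $(x_j^{q-1-i}\zeta_j^{\,i})_j$, $0\le i\le q-1$. So $\nu\le\min\{q,n\}$. For $x_j=1$ and $\zeta_j=j$ these vectors form a Vandermonde matrix, which gives equality.

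If $q<\infty$ is not an even integer, consider the points $v(s)=(s-j)_j$ with $s\notin\{1,\dots,n\}$. They lie in one plane, and the norm is differentiable at each of them. Suppose that $\sum_j\alpha_j\phi(s-j)=0$ for all such $s$, with some $\alpha_i\ne0$. Then $\phi(s-i)$ agrees, on a punctured neighborhood of $i$, with a function that is $C^\infty$ around $i$. This happens only when $q-1$ is an odd integer. Hence the gradients $J(v(s))$ span $\mathbb R^n$, and $\nu=n$.

If $q=\infty$, the $n$ vectors $(\cos((t-j)\pi/n))_j$, $t=1,\dots,n$, lie in one plane, and their gradients are the $n$ coordinate vectors. Again $\nu=n$.

In all cases Theorem 6.1 gives $R=\nu$. □

*Example 6.1* Let $n=1000$. For the Euclidean norm, perturbations of rank two give the exact calmness modulus of every linear program. For the $\ell_4$ norm, rank four does and rank three does not. For the $\ell_3$ norm, the proof of Theorem 6.1 yields a standard pair with $1001$ constraints at which even $\operatorname{clm}_{999}\mathcal S<\operatorname{clm}\mathcal S$. Nevertheless, by Theorem 3.1(ii), rank $34$ gives at least $99\%$ of the modulus for every norm and every program.

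## 7 Conclusions

The rank-one perturbations of [4] determine the calmness modulus of a standard pair with a small objective, but in general they can miss almost all of it (Theorem 5.1). One further direction always recovers three quarters of the modulus, and the constant is optimal (Theorems 3.1 and 5.2). Beyond rank two, the worst loss over all norms and dimensions decays quadratically (Theorem 5.3). The rank needed for exactness depends on the geometry of the norm. We have computed it for all smooth norms and all $\ell_q$ norms, and we have identified the norms for which it equals two (Theorem 6.1 and its corollaries).

Two questions remain open. We do not know the exact value of $\gamma_r$ for any $r\ge3$. Nor do we know whether $R(\|\cdot\|)=\nu(\|\cdot\|)$ for every nonsmooth norm with $\nu(\|\cdot\|)<n$.
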